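\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\MCP}{MCP}
\newcommand{\m}{\mathfrak m}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\emp}{\widehat\nu^N}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1 (#2).}}

\begin{document}
\title[Wasserstein bounds by inward matching]{Wasserstein bounds for empirical
measures under measure contraction: A proof by inward matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

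\begin{abstract}
We give a short proof of Junn\'e's theorem that, on an $\MCP(K,n)$ space with
$K\le0$ and $n>2p$, empirical measures converge in expected $p$-Wasserstein
distance at the rate $N^{-1/n}$ under an exponential moment condition. The
hypotheses are unchanged, and the only result quoted is the Bishop--Gromov
inequality. We match two independent samples by moving their points along
coarser and coarser nets, built so that no point ever moves away from the
origin. This removes the decomposition into annuli and the appeal to a theorem
on bounded spaces. The same nets give short proofs of Junn\'e's two
concentration theorems for independent samples.
\end{abstract}
\maketitle

\section{Introduction}

In $\R^n$ with $n>2p$, the empirical measure of $N$ independent samples lies at
expected $p$-Wasserstein distance $O(N^{-1/n})$ from their law, provided that
this law has enough moments \cite{DSS,FG}. Junn\'e \cite[Theorem 2.11]{J}
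recently extended this to spaces with the measure contraction property, where
balls may grow exponentially. His proof cuts the space into annuli and
conditions on the number of samples in each. It then applies the
entropy-integral bound of Boissard--Le Gouic \cite{BLG} with a cutoff optimized
for each annulus, and separately transports the mass left over between annuli.

Our aim is to prove the same theorem directly. We choose a net greedily, always
taking the uncovered point closest to the origin. Projection onto this net does
not increase the distance to the origin, so moment bounds survive any number of
projections. Moreover, the rank of a point in the net is controlled by its
distance to the origin, uniformly over all scales. A single estimate therefore
handles both the fine structure and the tails of the measure, and the theorem
reduces to summing one geometric series.

\subsection{Related literature}

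The use of a sequence of scales goes back to Dudley \cite{D}. Matching as much
mass as possible and passing the remainder to the next scale is also a known
idea: it is the tree algorithm of Boissard--Le Gouic \cite[Section 2]{BLG}. See
\cite{ACS} for random matchings on trees, and Weed--Bach \cite{WB} for a
version with nested partitions. Our bound on the discrepancy at one site is the
binomial estimate used by Fournier--Guillin \cite{FG}. The reduction to two
samples is standard; see \cite[Lemma 2.6]{Bo}.

Unbounded supports are treated in \cite{BLG,DSS,FG,J,L,SP,SH} by splitting the
problem into bounded pieces and recombining the resulting couplings.
Boedihardjo \cite{Bo} takes another route. He bounds the expected distance on
any separable space by a sum of quantization errors, which must then be
estimated. Our contribution is the ordering of the net and the use of the rank
as a weight, which make both kinds of reduction unnecessary.

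For concentration under a transport-cost inequality, we bound the mean and then
apply Marton's coupling argument \cite{M}. This strategy is that of
\cite{B,GL} and \cite[Corollary 2.13]{J}. Under polynomial moments, we borrow
the truncation and the moment inequality used by Bolley--Guillin--Villani
\cite{BGV} and in \cite{J}. Neither proof needs the quantitative Sanov theorem.
We do not revisit the application to McKean--Vlasov particles
\cite[Theorem 2.20]{J}; Theorem \ref{thm:Tp} below supplies the estimate for
independent samples that it requires.

\subsection{Organization}

Section \ref{sec:results} contains the setting, the lemma on nets and the
statements. The main result, Theorem \ref{thm:main}, is proved in Section
\ref{sec:mean}, and the concentration estimates in Section \ref{sec:conc}. The
net is constructed in Appendix \ref{app:net}.

\section{Definitions and main results}\label{sec:results}

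\subsection{Wasserstein distance and relative entropy}

Throughout, $(E,d)$ is a complete separable metric space with a base point $o$.
We write $|x|\coloneqq d(o,x)$, and $B(x,r)$ denotes an open ball. For $p\ge1$,
the quantity $W_p^p(\mu,\nu)$ is the infimum of $\int d^p\dd\pi$ over all
couplings $\pi$ of $\mu$ and $\nu$. The relative entropy $H(\mu\mid\nu)$ equals
$\int\log(\mathrm d\mu/\mathrm d\nu)\dd\mu$ if $\mu\ll\nu$, and $+\infty$
otherwise. Given a probability measure $\nu$ and independent samples
$X^1,\dots,X^N$ of $\nu$, we set $\emp\coloneqq N^{-1}\sum_i\delta_{X^i}$.

\begin{definition}[Transport-cost inequality]
A probability measure $\nu$ with finite $p$-th moment satisfies $T_p(\lambda)$
if $W_p^2(\mu,\nu)\le(2/\lambda)H(\mu\mid\nu)$ for all probability measures
$\mu$.
\end{definition}

\subsection{Geometric setting}

Let $\m$ be a Borel measure on $E$ that is finite and positive on balls. We
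assume from now on that $(E,d,\m)$ satisfies the measure contraction property
$\MCP(K,n)$ of Ohta \cite{O}, with $K\le0$ and $n>1$. We use this assumption
only through the following result.

\begin{theorem}[{Bishop--Gromov \cite[Theorem 5.1]{O}}]\label{thm:BG}
Let $v(t)\coloneqq\sinh^{n-1}\big(t\sqrt{|K|/(n-1)}\big)$ if $K<0$, and
$v(t)\coloneqq t^{n-1}$ if $K=0$. For every $x\in E$, the ratio
$\m[B(x,r)]/\int_0^rv(t)\dd t$ is nonincreasing in $r$.
\end{theorem}

For $r\ge0$ and $s>0$, set
\[
  h\coloneqq\sqrt{|K|(n-1)},\qquad
  G(r)\coloneqq(5r)^ne^{2hr},\qquad
  A_s\coloneqq\int_EG(|x|)^s\dd\nu(x).
\]
The next lemma is an ordered form of Gromov's packing argument; compare
\cite[Lemma 2.9]{J}. It is proved in Appendix \ref{app:net}.

\begin{lemma}[Inward net]\label{lem:net}
For every $\delta>0$, there are a finite or infinite sequence of distinct
points $x_0=o,x_1,x_2,\dots$ and a Borel map $S_\delta:E\to\{x_0,x_1,\dots\}$
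such that:
\begin{enumerate}[label=(\roman*)]
\item $d(x,S_\delta x)<\delta$ and $|S_\delta x|\le|x|$ for all $x$, and
$S_\delta=o$ on $B(o,\delta)$;
\item $j+1\le\delta^{-n}G(|x_j|)$ for all $j\ge1$.
\end{enumerate}
\end{lemma}

Suppose that a Borel map $\Phi:E\to\{x_0,x_1,\dots\}$ satisfies
$|\Phi x|\le|x|$, and put $a_j\coloneqq\nu(\Phi=x_j)$. Since $G$ is increasing,
(ii) gives $j\le\delta^{-n}G(|x|)$ whenever $\Phi x=x_j$. Integrating the
$s$-th power, we get
\begin{equation}\label{eq:rank}
  \sum_{j\ge1}j^sa_j\le A_s\,\delta^{-ns}.
\end{equation}

\subsection{The expected Wasserstein distance}

Our main result is \cite[Theorem 2.11]{J}, here stated for the $p$-th moment of
the distance.

\begin{theorem}[Expectation bound]\label{thm:main}
Let $n>2p\ge2$, and suppose that
\[
  \mathcal E_\alpha\coloneqq\int_Ee^{\alpha|x|}\dd\nu(x)<\infty
  \qquad\text{for some}\qquad
  \alpha>\frac{2p}{n-p}\sqrt{|K|(n-1)}.
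\]
There is a constant $C$, depending only on $K,n,p,\alpha$ and
$\mathcal E_\alpha$, such that for all $N\ge1$,
\[
  \E W_p(\emp,\nu)\le\big(\E W_p^p(\emp,\nu)\big)^{1/p}\le CN^{-1/n}.
\]
\end{theorem}

\begin{remark}[The moment that is used]
The proof only needs $A_s<\infty$ for one $s\in(\frac p{n-p},1)$. When $K=0$,
any finite moment of order greater than $np/(n-p)$ is therefore enough. This is
the Euclidean condition of \cite{DSS,FG}.
\end{remark}

\subsection{Concentration estimates}

The next two statements do not require $n>2p$. Recall that $T_p(\lambda)$
implies $T_1(\lambda)$, which in turn implies that
$\int e^{a|x|^2}\dd\nu<\infty$ for some $a>0$ \cite[Theorem 2.3]{DGW}.

\begin{theorem}[Concentration under a transport-cost inequality]\label{thm:Tp}
Let $1\le p\le2$ and let $\nu$ satisfy $T_p(\lambda)$. Fix $n'>n$ and
$0<\lambda'<\lambda$. There is $N_0$, depending only on
$K,n,n',\lambda,\lambda'$ and the square-exponential moment of $\nu$, such that
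\[
  \P\big(W_p(\emp,\nu)>\varepsilon\big)\le e^{-\lambda'N\varepsilon^2/2}
  \qquad\text{whenever }\varepsilon>0\text{ and }
  N\ge N_0\,\varepsilon^{-(n'+2)}.
\]
\end{theorem}

\begin{theorem}[Concentration under a polynomial moment]\label{thm:poly}
Let $1\le p<q$ and $M_q\coloneqq\int|x|^q\dd\nu<\infty$. Put
\[
  \beta\coloneqq\min\Big\{\frac q{2p},\frac qp-1\Big\},\qquad
  C_{p,q}\coloneqq\max\big\{(16^pM_q)^{1/(q-p)},\,
  (2^{2p+1}M_q)^{1/(q-p)},\,1\big\}.
\]
For each $\eta>0$ there is $N_0$, depending only on $\eta,p,q,n$ and $M_q$,
such that
\[
  \P\big(W_p(\emp,\nu)>\varepsilon\big)\le\varepsilon^{-q}N^{-\beta+\eta}
\]
whenever $0<\varepsilon<1$ and
$N\ge N_0\,\varepsilon^{-q(n+2p)/(q-p)}
\exp\big(2hC_{p,q}\,\varepsilon^{-p/(q-p)}\big)$.
\end{theorem}

\begin{remark}[Comparison with \cite{J}]
Theorem \ref{thm:Tp} is \cite[Theorem 2.16]{J} without the factor $3-2\sqrt2$
in the exponent for $p=2$. For $n>2p$, this loss was already removed in
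\cite[Remark 2.17]{J}. Theorem \ref{thm:poly} contains both cases of
\cite[Theorem 2.18]{J}, with $n$ in place of $n'>n$.
\end{remark}

\section{Proofs}

\subsection{The expectation bound}\label{sec:mean}

We color the sample red and add an independent blue sample. In each round, all
points jump inward to a net twice as coarse as the previous one, and red and
blue points that meet are paired. The length of a jump doubles from one round
to the next. We show that the expected fraction of unpaired points decays fast
enough to compensate.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The assumptions on $n$ and $\alpha$ allow us to fix $s$ with
\[
  \frac p{n-p}<s<1\qquad\text{and}\qquad 2hs<\alpha.
\]
Then $A_s\le\mathcal E_\alpha\sup_{r\ge0}(5r)^{ns}e^{-(\alpha-2hs)r}<\infty$.
The exponent $b\coloneqq ns/(1+s)$ satisfies $b>p$ and $(n-b)s=b$. For $k\ge0$,
let
\[
  \delta_k\coloneqq2^kN^{-1/n},\qquad
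  \Phi_k\coloneqq S_{\delta_k}\circ\dots\circ S_{\delta_0}.
\]
By Lemma \ref{lem:net}(i), we have $|\Phi_kx|\le|x|$ and
$d(x,\Phi_kx)<\delta_0+\dots+\delta_k<2\delta_k$. Also, $\Phi_kx=o$ as soon as
$\delta_k>|x|$.

\step{1}{The matching}
Let $Y^1,\dots,Y^N$ be a second sample of $\nu$, independent of the first.
Place a red particle at each $X^i$ and a blue particle at each $Y^i$. In round
$k=0,1,\dots$, move every particle by $S_{\delta_k}$. Then, at each site, pair
unpaired red particles with unpaired blue ones, in order of their indices,
until one color runs out. All particles eventually reach $o$, so this produces
a perfect matching $\sigma$.

Let $U_k$ be the fraction of red particles still unpaired after round $k$, with
$U_{-1}\coloneqq1$. At most $NU_{k-1}$ pairs are formed in round $k$, and the
two members of such a pair started less than $4\delta_k$ apart. The conditional
expectation of $N^{-1}\sum_i\delta_{(X^i,Y^{\sigma(i)})}$ given
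$X^1,\dots,X^N$ is a coupling of $\emp$ and $\nu$. Hence
\begin{equation}\label{eq:cost}
  \E W_p^p(\emp,\nu)\le\E\,\frac1N\sum_{i=1}^Nd^p(X^i,Y^{\sigma(i)})
  \le\sum_{k\ge0}(4\delta_k)^p\,\E U_{k-1}.
\end{equation}

\step{2}{The unpaired particles}
Fix $k\ge0$ and let $(x_j)$ be the net at scale $\delta_k$. Let $N_j^+$ and
$N_j^-$ count all the red and all the blue particles at $x_j$ after round $k$.
They are independent and binomial with parameters $N$ and
$a_j\coloneqq\nu(\Phi_k=x_j)$. Once paired, two particles move together, so
exactly $|N_j^+-N_j^-|$ unpaired particles sit at $x_j$. Each color has $NU_k$
unpaired particles, and one of the colors has none at $x_0=o$. Bounding by the
means and by the variance, we obtain
\[
  \E U_k\le\frac1N\sum_{j\ge1}\E|N_j^+-N_j^-|
  \le\sum_{j\ge1}\min\big\{2a_j,\sqrt{2a_j/N}\big\}.
\]
Let $M\coloneqq2^{-kb}N$. For $j>M$, we use $2a_j\le2a_j(j/M)^s$. For $j\le M$,
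we use the arithmetic--geometric mean inequality
$\sqrt{2a_j/N}\le a_j(j/M)^s+(M/j)^s/(2N)$. Since $s<1$, we have
$\sum_{1\le j\le M}(M/j)^s\le M/(1-s)$. Thus \eqref{eq:rank} gives
\[
  \E U_k\le2A_s(M\delta_k^n)^{-s}+\frac{M}{2(1-s)N}=L\,2^{-kb},
  \qquad L\coloneqq2A_s+\frac1{2(1-s)},
\]
because $M\delta_k^n=2^{k(n-b)}$ and $(n-b)s=b$. As $b>p$, the series in
\eqref{eq:cost} converges, and
\[
  \E W_p^p(\emp,\nu)\le4^p\Big(1+\frac{2^pL}{1-2^{p-b}}\Big)N^{-p/n}.\qedhere
\]
\end{proof}

\subsection{The concentration estimates}\label{sec:conc}

Each of the two proofs uses the net at a single scale.

\begin{proof}[Proof of Theorem \ref{thm:Tp}]
\step{1}{The mean}
Set $\delta\coloneqq N^{-1/(n'+2)}\le1$, $\theta\coloneqq(n+2)/(n'+2)<1$ and
$s\coloneqq2/(1-\theta)$. The square-exponential moment bounds $A_s$. Consider
the cells $Q_j\coloneqq\{S_\delta=x_j\}$ of positive $\nu$-measure, and put
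\[
  a_j\coloneqq\nu(Q_j),\qquad \widehat a_j\coloneqq\emp(Q_j),\qquad
  \mu\coloneqq\sum_j\widehat a_j\,\nu(\,\cdot\mid Q_j).
\]
Almost surely, $\mu$ and $\emp$ give the same mass to each cell, so
$W_p(\emp,\mu)\le2\delta$. Moreover,
$H(\mu\mid\nu)=\sum_j\widehat a_j\log(\widehat a_j/a_j)$. The $j$-th term is at
least $-a_j$, so we may take expectations termwise. Jensen's inequality for the
probability measure $(\widehat a_j/a_j)\dd\P$ gives
\[
  \E\Big[\widehat a_j\log\frac{\widehat a_j}{a_j}\Big]
  \le a_j\log\frac{\E[\widehat a_j^2]}{a_j^2}
  \le a_j\log\Big(1+\frac1{Na_j}\Big)
  \le\frac{a_j^{1-\theta}}{\theta N^\theta}.
\]
We bound $a_j^{1-\theta}$ by $1$ for $j\le\lceil\delta^{-n}\rceil$. For larger
$j$, we use $a_j^{1-\theta}\le A_s^{1-\theta}(j\delta^n)^{-2}$, which follows
from \eqref{eq:rank}. Therefore
\[
  \E H(\mu\mid\nu)\le C_1\delta^{-n}N^{-\theta}=C_1\delta^2,\qquad
  C_1\coloneqq(3+A_s^{1-\theta})/\theta.
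\]
The triangle inequality and $T_p(\lambda)$ now yield
\begin{equation}\label{eq:meanTp}
  \E W_p(\emp,\nu)\le C_2N^{-1/(n'+2)},\qquad
  C_2\coloneqq2+\sqrt{2C_1/\lambda}.
\end{equation}

\step{2}{Marton's argument}
For $z\in E^N$, let $F(z)\coloneqq W_p(N^{-1}\sum_i\delta_{z^i},\nu)$. We may
assume that $u\coloneqq\nu^{\otimes N}(F>\varepsilon)$ is positive. Let $Z$
have the law $\nu^{\otimes N}(\,\cdot\mid F>\varepsilon)$, and let $\kappa_i$
be the conditional law of $Z^i$ given $Z^1,\dots,Z^{i-1}$. The chain rule for
entropy reads $\sum_i\E H(\kappa_i\mid\nu)=\log(1/u)$.

Realize $Z$ together with a sample $X$ of law $\nu^{\otimes N}$ by drawing each
pair $(Z^i,X^i)$, given the previous pairs, from a $W_p$-optimal coupling of
$\kappa_i$ and $\nu$. These couplings can be chosen measurably
\cite[Corollary 5.22]{V}. The triangle inequality gives
$F(Z)\le F(X)+(N^{-1}\sum_id^p(Z^i,X^i))^{1/p}$. Using $p\le2$, Jensen's
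inequality and $T_p(\lambda)$, we find
\[
  \varepsilon\le\E F(Z)
  \le\E F(X)+\Big(\frac1N\sum_{i=1}^N\E W_p^2(\kappa_i,\nu)\Big)^{1/2}
  \le\E F(X)+\sqrt{\frac{2\log(1/u)}{\lambda N}}.
\]
Take $N_0\coloneqq\big(C_2/(1-\sqrt{\lambda'/\lambda})\big)^{n'+2}$. Then
\eqref{eq:meanTp} gives $\E F(X)\le(1-\sqrt{\lambda'/\lambda})\varepsilon$, and
so $\log(1/u)\ge\lambda'N\varepsilon^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $R\coloneqq C_{p,q}\varepsilon^{-p/(q-p)}\ge1$, so that
$M_qR^{p-q}\le(\varepsilon/16)^p$. Define $\Phi x\coloneqq S_{\varepsilon/8}x$
if $|x|\le R$, and $\Phi x\coloneqq o$ otherwise. By Lemma \ref{lem:net}, the
values of $\Phi$ lie in $\{|x|\le R\}$, and their number $\ell$ is at most
$(40R/\varepsilon)^ne^{2hR}$. The variables $Z^i\coloneqq d^p(X^i,\Phi X^i)$
satisfy
\[
  Z^i\le|X^i|^p,\qquad
  \E Z^i\le(\varepsilon/8)^p+M_qR^{p-q}\le(\varepsilon/4)^p.
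\]
Let $\overline Z$ be their average, and let
$D\coloneqq\max_A\big(\Phi_\#\emp(A)-\Phi_\#\nu(A)\big)$, where $A$ runs over
the $2^\ell$ sets of values of $\Phi$. Passing through $\Phi_\#\emp$ and
$\Phi_\#\nu$, and leaving their common mass in place, we get
\[
  W_p(\emp,\nu)\le\overline Z^{1/p}+2RD^{1/p}+\varepsilon/4.
\]
Hence $W_p(\emp,\nu)>\varepsilon$ forces
$\overline Z-\E\overline Z>(\varepsilon/4)^p$ or
$D>t\coloneqq(\varepsilon/(8R))^p$.

For $r>1$ and centered i.i.d.\ variables $\xi_i$, the Marcinkiewicz--Zygmund
inequality \cite[Section 10.3]{CT} implies
$\E|\sum_{i\le N}\xi_i|^r\le c_rN^{\max\{1,r/2\}}\E|\xi_1|^r$. We apply it with
$r=q/p$. By Markov's inequality, the first event has probability at most
$c_{p,q}M_q\,\varepsilon^{-q}N^{-\beta}$.

For the second event, take $N_0\ge(40C_{p,q})^{n+2p}$. The assumption on $N$
then gives $N\ge(40R/\varepsilon)^{n+2p}e^{2hR}$, whence $Nt^2\ge\ell$ and
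$Nt^2\ge N^{n/(n+2p)}$. Hoeffding's binomial bound
$\P\big(\mathrm{Bin}(N,a)>N(a+t)\big)\le e^{-2Nt^2}$ and a union bound yield
\[
  \P(D>t)\le2^\ell e^{-2Nt^2}\le\exp\big(-N^{n/(n+2p)}\big).
\]
The two probabilities add up to at most $C_3\,\varepsilon^{-q}N^{-\beta}$, with
$C_3$ depending only on $p,q,n$ and $M_q$. It remains to require also that
$N_0\ge C_3^{1/\eta}$.
\end{proof}

\appendix
\section{The inward net}\label{app:net}

\begin{proof}[Proof of Lemma \ref{lem:net}]
The function $\sinh(t)/(te^t)=\int_0^1e^{-2tw}\dd w$ is decreasing. Hence
$v(ct)\le c^{n-1}e^{h(c-1)t}v(t)$ for $c\ge1$, and Theorem \ref{thm:BG} gives
\[
  \m[B(x,r')]\le(r'/r)^ne^{h(r'-r)}\,\m[B(x,r)]\qquad\text{for }0<r\le r'.
\]
Consider $\ell$ points of $\{|x|\le R\}$ at mutual distances at least $\delta$.
The balls of radius $\delta/2$ around them are disjoint. They all lie in
$B(y,2R+\delta/2)$, where $y$ is the center of the one with least measure. It
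follows that
\begin{equation}\label{eq:packing}
  \ell\le\frac{\m[B(y,2R+\delta/2)]}{\m[B(y,\delta/2)]}
  \le(1+4R/\delta)^ne^{2hR}.
\end{equation}
This holds for all $R$ and $\delta$, so closed balls are totally bounded, and
hence compact.

Start with $F_0\coloneqq E$. As long as the closed set $F_j$ is nonempty, let
$x_j$ be a point of $F_j$ closest to $o$, and put
$F_{j+1}\coloneqq F_j\setminus B(x_j,\delta)$. Then $x_0=o$, the points $x_j$
are at mutual distances at least $\delta$, and
$\delta\le|x_1|\le|x_2|\le\cdots$. For $j\ge1$, applying \eqref{eq:packing} to
$x_0,\dots,x_j$ with $R=|x_j|\ge\delta$ proves (ii).

In particular, either the construction stops or $|x_j|\to\infty$. Since
$|x|\ge|x_j|$ on $F_j$, in both cases the sets
$F_j\setminus F_{j+1}=F_j\cap B(x_j,\delta)$ partition $E$. Setting
$S_\delta\coloneqq x_j$ on $F_j\setminus F_{j+1}$ gives (i).
\end{proof}

\end{document}
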